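# A Finite Basis Dichotomy for Reactive Contracts with External Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive contracts give a failures-divergences semantics to programs that both communicate and update a state. We ask how their algebraic laws depend on the state space. A law is here a refinement between terms built from program variables, tests, Skip, Stop, Miracle and Chaos by internal choice, external choice, sequential composition and Kleene star. We assume at least two events. We prove that the laws have a finite equational basis over weak Kleene algebra with tests if, and only if, the state space is infinite. For infinite state spaces we give a short explicit basis. For each finite $n\ge1$, the laws of $n$ states do not follow from those with a bounded number of variables, even with the help of all laws of $n+1$ states and all inference rules that are sound for every state space. The obstruction needs neither iteration nor miracles.

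## 1 Introduction

Calculational verification replaces reasoning about the behaviours of a program by the application of algebraic laws. Its reach therefore depends on which laws are available. Foster, Ye, Cavalcanti and Woodcock [8, 9] develop such a method for reactive programs, which they denote by contracts $[P_1\vdash P_2\mid P_3]$ over a state space $\Sigma$. They show that contracts form a weak Kleene algebra, and they supply laws for external choice. Their laws are stated uniformly in $\Sigma$.

A particular program, however, has a particular state space. We ask whether that state space validates further laws, and whether finitely many laws ever suffice. For the Kleene operators alone, the answer is not very informative, because traces can record which subprograms have run. External choice is different. It compares what its operands can refuse before any event occurs, and at that point only the state can remember anything. We show that this allows a law to count states.

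Our laws are refinements between terms built from program variables, tests and the four standard constants by both choices, sequential composition and star. Events and assignments enter as values of variables, and are not constants of the language. There are at least two events throughout. Writing $\mathcal L_n$ for the laws of $n$ states, we prove the following.

1. All infinite state spaces have the same laws. They are exactly the consequences of weak Kleene algebra with tests and finitely many equations (Theorem 4.3).
2. For each finite $n\ge1$ and each $k$, some law in $\mathcal L_n$ does not follow from the $k$-variable laws in $\mathcal L_n$, the whole of $\mathcal L_{n+1}$, and all rules sound for every state space (Theorem 6.2). This law uses only the two choices and sequential composition.

Thus $\mathcal L_1\supsetneq\mathcal L_2\supsetneq\cdots$. No member of this chain is finitely based over weak Kleene algebra with tests, but its intersection is. The first member is the theory of stateless processes, as in CSP.

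In §2 we fix the model. In §3 we give the axioms and normal forms, and in §4 we prove completeness. In §5 we analyse how a law of $n$ states can fail over a larger state space, and in §6 we use this analysis to prove the negative result. Related work is discussed in §7.

## 2 Preliminaries

**Kleene Algebras.** A *weak Kleene algebra* [8] is a structure $(K,+,0,\cdot,1,{}^*)$ that satisfies the idempotent semiring axioms, except possibly $x0=0$, together with
$$1+xx^*\le x^*,\qquad z+xy\le y\Rightarrow x^*z\le y,\qquad z+yx\le y\Rightarrow zx^*\le y .$$
Here $x\le y$ means $x+y=y$. The identity $xx^*=x^*x$ follows. A *Kleene algebra* also satisfies $x0=0$. An algebra *with tests* [12] has a second sort, embedded in $K$, that is a Boolean algebra under $+,\cdot,0,1$ and a complement $\bar b$.

We use two results of Kozen [11].

- **(K1)** An inclusion between the languages of two regular expressions holds under every interpretation in a Kleene algebra.
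- **(K2)** The square matrices of a given size over a Kleene algebra form a Kleene algebra. If $M$ is the transition matrix of a finite automaton, then $(M^*)_{ij}$ is the value of a regular expression for the words leading from $i$ to $j$.

**Reactive Contracts.** Fix a set $E$ of at least two events, an event $\bullet\in E$, and a non-empty state space $\Sigma$. A *behaviour* is a triple $(s,t,o)$ with $s\in\Sigma$ and $t\in E^*$. It is a *termination* if $o$ is a state, a *failure* if $o$ is a refusal set $R\subseteq E$, and a *divergence* if $o$ is the symbol $\uparrow$. It is *silent* if $t=\langle\rangle$.

We present a stateful failures-divergences contract of [8, §4] as a set of behaviours. Its divergences violate the precondition, its failures satisfy the pericondition, and its terminations satisfy the postcondition. We write $+$ for internal choice, and $0,1,\delta,\top$ for Miracle, Skip, Stop and Chaos. The calculation laws of [8] then take the following form.

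**Definition 2.1 (Operators).** For sets of behaviours $P,Q$ and a condition $b\subseteq\Sigma$,
$$
\begin{gathered}
0=\emptyset,\qquad 1=\{(s,\langle\rangle,s)\mid s\in\Sigma\},\qquad b=\{(s,\langle\rangle,s)\mid s\in b\},\\
\delta=\{(s,\langle\rangle,R)\mid s\in\Sigma,\ R\subseteq E\},\qquad \top=\{(s,\langle\rangle,\uparrow)\mid s\in\Sigma\},\\
PQ=\{(s,t,o)\in P\mid o\notin\Sigma\}\cup\{(s,tt',o)\mid (s,t,s')\in P,\ (s',t',o)\in Q\},\\
P+Q=P\cup Q,\qquad P^*=\textstyle\bigcup_{i\ge0}P^i,\qquad P\mathbin\Box Q=(P\cap Q)\cup((P\cup Q)\setminus\delta).
\end{gathered}
$$

So external choice is intersection on silent failures and union elsewhere. All operators are monotone, preserve directed unions, and commute with permutations of the refusal sets.

A set $Q$ *covers* $(s,t,o)$ if it contains that behaviour, or contains $(s,t',\uparrow)$ for a prefix $t'$ of $t$. Refinement $Q\sqsubseteq P$, which we write $P\le Q$, means that $Q$ covers every member of $P$. Two sets present the same contract when each refines the other. The operators respect this equivalence, and the quotient $\mathcal C(\Sigma)$ is a weak Kleene algebra [8] with tests.

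Conditionals $bP+\bar bQ$ and guards $bP+\bar b\delta$ are definable. So is the loop $\mathbf{while}\ b\ \mathbf{do}\ P=(bP)^*\bar b$ when $P$ is *productive*, that is, presented without silent terminations [8, §6].

**Laws.** Terms are built from program variables and Boolean terms over test variables, using the operators above. A *valuation* $\theta$ assigns a set of behaviours to each program variable and a condition to each test variable. We write $\theta(e)$ for the set calculated by Definition 2.1.

A *law* $e\le f$ holds over $\Sigma$ if $\theta(e)\le\theta(f)$ for all $\theta$. An equation is a pair of laws. We write $\mathcal L(\Sigma)$ for the set of laws that hold over $\Sigma$, and $\mathcal L_n$ when $|\Sigma|=n$.

A set $S$ of states is *closed* for $\theta$ if no silent termination of a variable leads out of $S$.

**Lemma 2.2 (Locality).** *Let $S$ be a non-empty set of states.*

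1. *If no termination of a variable leads out of $S$, then the behaviours of $\theta(e)$ from $S$ are obtained by evaluating $e$ over $S$, with $\theta$ restricted to $S$.*
2. *If $S$ is closed, then the silent terminations and silent failures of $\theta(e)$ from $S$ are obtained by evaluating $e$ over $S$, retaining only the silent terminations and silent failures of the variables.*

*Proof.* Both parts follow by induction on $e$ from Definition 2.1. ∎

By part 1, $\mathcal L(\Sigma)\subseteq\mathcal L_n$ whenever $|\Sigma|\ge n$. The inclusion can be strict.

**Example 2.3.** Over one state, every silent failure of $xy\mathbin\Box xz$ is a failure of $x(y\mathbin\Box z)$. Hence $\mathcal L_1$ contains
$$xy\mathbin\Box xz\ \le\ x(y\mathbin\Box z)+(xy\mathbin\Box xz\mathbin\Box 0).$$
Over two states, let $x$ assign an arbitrary value to a Boolean variable $v$. Let $y$ offer an event when $v$ is true, and let $z$ offer it when $v$ is false. Each otherwise deadlocks. The left side can now deadlock initially, but the right side cannot.

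This $x$ is instantaneous in the sense described in [8, §5]. The left distribution law stated there therefore needs a further hypothesis, such as determinism. ∎

## 3 An Algebra of External Choice

In this section we give the axioms and derive normal forms. The main tool is the abbreviation $x^\circ=x\mathbin\Box0$. Semantically $P^\circ=P\setminus\delta$, so this operator removes the possibility of waiting initially. The use of external choice with a miracle to express urgency is due to Woodcock [14].

**Definition 3.1.** The system $\mathsf{RKA}$ consists of the axioms of weak Kleene algebra with tests and the following.

- **(A1)** $\Box$ is associative, commutative and idempotent, with unit $\delta$.
- **(A2)** $x\mathbin\Box(y+z)=(x\mathbin\Box y)+(x\mathbin\Box z)$ and $x+(y\mathbin\Box z)=(x+y)\mathbin\Box(x+z)$.
- **(A3)** $\delta0=\delta$, $\ \top0=\top$, and $(x0\mathbin\Box y0)0=x0\mathbin\Box y0$.
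- **(A4)** $1^\circ=1$, $\ \top^\circ=\top$, and $x^\circ y^\circ\le(xy)^\circ$.
- **(A5)** $x=x^\circ+x0$ and $x\le\top$.
- **(A6)** $b(x\mathbin\Box y)=bx\mathbin\Box by$ for tests $b$.

Axioms (A1) and (A2) are standard CSP laws [4]. All the axioms hold in every $\mathcal C(\Sigma)$. For (A1) and (A2), check silent failures and other behaviours separately. For (A3) and (A5), note that $P0$ consists of the failures and divergences of $P$, and that $\top$ covers everything. For (A4), a product has a silent failure only if one of its factors has one. For (A6), a test merely restricts the initial state.

We write $\vdash$ for derivability in $\mathsf{RKA}$. *Regular terms* $r$ and *normal terms* $\phi$ are given by
$$r::=b\mid x^\circ\mid r+r\mid rr\mid r^*,\qquad\quad \phi::=0\mid1\mid\delta\mid\top\mid x0\mid\phi+\phi\mid\phi\mathbin\Box\phi\mid r\phi,$$
where $x$ is a program variable and $b$ is a test, possibly $0$ or $1$.

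**Lemma 3.2 (Derived Laws).** *In $\mathsf{RKA}$, the operator $\Box$ is monotone, and:*

- **(D1)** $x^\circ\le x$, $\ x^{\circ\circ}=x^\circ$, *and* $x^\circ\le x\mathbin\Box y$;
- **(D2)** $x\mathbin\Box y\le x+y^\circ$ *and* $y\le\delta+y^\circ$;
- **(D3)** $(x+y)^\circ=(x\mathbin\Box y)^\circ=x^\circ+y^\circ$;
- **(D4)** $(z^\circ+x)\mathbin\Box y=z^\circ+(x\mathbin\Box y)$;
- **(D5)** $r^\circ=r$ *for every regular term $r$*;
- **(D6)** $x^\circ y^\circ\le(x^\circ y)^\circ$ *and* $(x0)^\circ\le x^\circ0$.

*Proof.* Monotonicity follows from (A2), and with (A1) it gives (D1). For (D2), we have $x+y^\circ=(x+y)\mathbin\Box x\ge y\mathbin\Box x$. Its second part is the case $x=\delta$.

For (D3), the law for sums is an instance of (A2). Applying ${}^\circ$ to $x^\circ+y^\circ\le x\mathbin\Box y\le x+y^\circ$ gives the law for $\Box$. By (A2) and (D3), the left side of (D4) is $z^\circ+y^\circ+(x\mathbin\Box y)$, in which $y^\circ$ is absorbed.

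For (D5), first $b^\circ=b1\mathbin\Box b0=b1^\circ=b$. The fixed points of ${}^\circ$ are closed under sum by (D3), and under product by (A4). Suppose $r^\circ=r$ and let $y=(r^*)^\circ$. Then $1+ry$ is a fixed point below $r^*$, so $1+ry\le y$, and hence $r^*\le y$.

The first part of (D6) is an instance of (A4). For the second, (A3) gives $(x0)^\circ=(x0)^\circ0\le x^\circ0$. ∎

**Lemma 3.3 (Normal Form).** *Every term is provably equal to a normal term with no additional variables.*

*Proof.* By (A3), a normal term built without the production $\phi::=1$ satisfies $\phi0=\phi$, and so $\phi z=\phi$ for all $z$. We show by induction that every term equals $r+\phi$ for such a $\phi$. This suffices, since $r1+\phi$ is normal.

Variables are handled by (A5), and constants and tests by adding $0$. Sums are immediate. The remaining cases are
$$
\begin{aligned}
(r+\phi)(r'+\phi')&=rr'+(r\phi'+\phi),\\
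(r+\phi)\mathbin\Box(r'+\phi')&=(r+r')+(\phi\mathbin\Box\phi'),\\
(r+\phi)^*&=r^*+r^*\phi .
\end{aligned}
$$
The second uses (D4) and (D5). In the third, $\ge$ is clear, and $\le$ follows because $y=r^*+r^*\phi$ satisfies $1+(r+\phi)y\le y$. ∎

We next expose the first step of a normal term, using Antimirov's partial derivatives [2]. Fix a finite set of variables. An *atom* $\alpha$ is a product containing each test variable or its complement, but not both. For a set $\Gamma$ of normal terms, the *$\Gamma$-basic* terms are
$$0,\quad1,\quad\delta,\quad\top,\quad x0,\quad x^\circ\chi\ \ (\chi\in\Gamma).$$
A *combination* of terms is built from them using $+$ and $\Box$.

**Lemma 3.4 (Expansion).** *Every normal term $\psi$ belongs to a finite set $\Gamma$ of normal terms with the following property. For each $\chi\in\Gamma$ and atom $\alpha$, there is a combination $\chi'$ of $\Gamma$-basic terms with $\vdash\alpha\chi=\alpha\chi'$.*

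*Proof.* Define finite sets of regular terms by
$$
\begin{gathered}
\Delta(b)=\emptyset,\qquad\Delta(x^\circ)=\{1\},\qquad\Delta(r+r')=\Delta(r)\cup\Delta(r'),\\
\Delta(rr')=\Delta(r)r'\cup\Delta(r'),\qquad\Delta(r^*)=\Delta(r)r^* .
\end{gathered}
$$
We claim that for each $d\in\{r\}\cup\Delta(r)$ and each atom $\alpha$,
$$\vdash\alpha d=\alpha\Big(\iota+\sum_i x_i^\circ d_i\Big)\qquad\text{for some }\iota\in\{0,1\}\text{ and }d_i\in\Delta(r).$$
We use induction on $r$. The base cases and sums are immediate. To expand a product, expand its first factor, and then its second if the first has $\iota=1$.

For $r^*$, suppose $\alpha r=\alpha(\iota+h)$, and put $y=\alpha+\alpha hr^*$. Then $y\le\alpha r^*$ and $\alpha+yr\le y$, so $\alpha r^*=y$. The members of $\Delta(r^*)$ are now expanded as products. This proves the claim.

Let $\Gamma$ contain the normal subterms of $\psi$, together with $d\phi$ for each such subterm $r\phi$ and each $d\in\Delta(r)$. The required property follows by induction on subterms. We use (A6) for $\Box$, and the claim for $r\phi$ and $d\phi$. ∎

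## 4 Completeness for Infinite State Spaces

In this section we show that $\mathsf{RKA}$ derives every law that holds over all finite state spaces. We write $\models$ for validity in this sense. The proof repeatedly adds a fresh state to a counterexample, which is the step that a bound on the state space forbids.

Fix a normal term $\psi$ and a set $\Gamma$ from Lemma 3.4. Let $\mathcal Q$ be the set of combinations of members of $\Gamma$ and $\Gamma$-basic terms. By (A1) and (A2), every combination is an external choice of sums. Hence $\mathcal Q$ is finite up to provable equality.

For $q\in\mathcal Q$ and an atom $\alpha$, Lemma 3.4 and (A6) give
$$\vdash\alpha q=\alpha(c_1\mathbin\Box\cdots\mathbin\Box c_m),$$
where each $c_i$ is a sum of basic terms. Put $B=c_1+\dots+c_m$ and $\tilde c_i=c_i+B^\circ$. By (D2) and (D3), the external choice of the $c_i$ is below each $\tilde c_i$. By (A2) and (D3), it equals the external choice of the $\tilde c_i$. Since $\Box$ is monotone and idempotent, every model of $\mathsf{RKA}$ satisfies
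$$\alpha\chi\le q\quad\Longleftrightarrow\quad\alpha\chi\le\tilde c_i\ \text{ for all }i.\tag{1}$$

The next lemma calculates the weakest program that may follow $x^\circ$ within a specification.

**Lemma 4.1 (Residuals).** *Let $q\in\mathcal Q$, let $\alpha$ be an atom, and let $x$ be a variable. Either no term $\chi$ satisfies $\models\alpha x^\circ\chi\le q$, or there is $q'\in\mathcal Q$ such that:*

1. $\vdash\alpha x^\circ q'\le q$;
2. *for every term $\chi$, if $\models\alpha x^\circ\chi\le q$ then $\models\chi\le q'$.*

*Proof.* If $\top$ is a summand of $B$, then every $\tilde c_i$ equals $\top$, and we take $q'=\top$. Assume that it is not.

Call $\chi'$ an *$x$-continuation* of a sum $c$ if $x^\circ\chi'$ is a summand of $c$, or if $\chi'=0$ and $x0$ is a summand. In either case $\vdash x^\circ\chi'\le c$.

Suppose $B$ has no $x$-continuation. Take a single state $s$ satisfying $\alpha$, let $x=\{(s,\bullet,\emptyset)\}$, and make the other variables empty. This failure belongs to $\alpha x^\circ\chi$ for every $\chi$, and $\tilde c_1$ does not cover it. So the first alternative holds.

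Otherwise, let $V$ and $V_i$ be the sums of the $x$-continuations of $B$ and $c_i$, respectively. Define
$$h_i=\begin{cases}V&\text{if }\delta\text{ is a summand of }c_i,\\ V_i+V^\circ&\text{otherwise,}\end{cases}\qquad\quad q'=h_1\mathbin\Box\cdots\mathbin\Box h_m .$$

*Part 1.* Every $h_i^\circ$ equals $V^\circ$, so $q'=h_i\mathbin\Box q'\le h_i+V^\circ=h_i$. By (D2) we have $x^\circ V\le B\le\delta+B^\circ$, and by (D6) we have $x^\circ V^\circ\le(x^\circ V)^\circ\le B^\circ$. In both cases of the definition it follows that $x^\circ h_i\le\tilde c_i$. Now apply (1).

*Part 2.* It suffices to show $\models\chi\le h_i$ for each $i$. Suppose that, over some finite state space, $\chi$ has a behaviour $(s,t,o)$ that $h_i$ does not cover. Let $t_0=\bullet$ if $\delta$ is a summand of $c_i$, and $t_0=\langle\rangle$ otherwise. Add a fresh state $s_0$ satisfying $\alpha$, and add the single behaviour $(s_0,t_0,s)$ to $x$. By locality, nothing changes at the old states.

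Now $(s_0,t_0t,o)$ belongs to $\alpha x^\circ\chi$. Each behaviour of $\tilde c_i$ from $s_0$ is one of the following:

- the termination $(s_0,\langle\rangle,s_0)$;
- a silent failure from a summand $\delta$ of $c_i$, in which case $t_0\ne\langle\rangle$;
- a behaviour $(s_0,t_0t',o')$ with $(s,t',o')$ in $h_i$.

None of these covers $(s_0,t_0t,o)$. By (1), this contradicts $\models\alpha x^\circ\chi\le q$. ∎

**Lemma 4.2.** *For every normal term $\phi$, atom $\alpha$ and $q\in\mathcal Q$, if $\models\alpha\phi\le q$ then $\vdash\alpha\phi\le q$.*

*Proof.* We use induction on $\phi$, for all $\alpha$ and $q$ simultaneously. The cases of $0$ and sums are immediate. In the next three cases, (1) allows us to replace $q$ by a single $\tilde c=c+B^\circ$. We may assume that $\top$ is not a summand of $B$, since otherwise $\tilde c=\top$.

*Constants.* Take one state satisfying $\alpha$ and make all variables empty. Then $\tilde c$ has no divergence, so $\phi\ne\top$. If $\phi=1$, then $1$ must be a summand of $B$, and $1=1^\circ\le B^\circ$. If $\phi=\delta$, then $\delta$ must be a summand of $c$.

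*The case $x0$.* Change that valuation to $x=\{(s,\bullet,\emptyset)\}$. It follows that $B$ has an $x$-continuation. By (D6), $(x0)^\circ\le x^\circ0\le B$, and so $(x0)^\circ\le B^\circ$.

Taking $x=\{(s,\langle\rangle,\emptyset)\}$ instead shows that $x0$ or $\delta$ is a summand of $c$. In the first case we are done. In the second, $x0\le\delta+(x0)^\circ\le\tilde c$.

*The case $\phi_1\mathbin\Box\phi_2$.* By (A6), (D1) and (D2), we have $\models\alpha\phi_j\le\tilde c+\delta$ for both $j$. We claim that $\models\alpha\phi_j\le\tilde c$ for at least one $j$. The induction hypothesis then gives
$$\vdash\alpha(\phi_1\mathbin\Box\phi_2)\le\tilde c\mathbin\Box(\tilde c+\delta)=\tilde c .$$

Suppose the claim fails, and take counterexamples for $j=1,2$ over disjoint finite state spaces. The uncovered behaviours are covered by $\tilde c+\delta$, so they are silent failures $(s_j,\langle\rangle,R_j)$. After permuting refusal sets in one valuation, we may assume $R_1=R_2=R$.

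Form the union of the two valuations and add a fresh state $s_0$ satisfying $\alpha$. Whenever a variable has a behaviour $(s_j,t,o)$, give it the *copy* $(s_0,t,o)$. For a basic term, over any set of normal terms, the failures and divergences from $s_0$ are exactly the copies of those from $s_1$ and $s_2$. The same then holds for $\tilde c$. Hence $\tilde c$ does not cover $(s_0,\langle\rangle,R)$.

By monotonicity, any combination of basic terms has at least the copies of its failures and divergences from $s_1$ and $s_2$. Lemma 3.4, applied to $\phi_j$, therefore shows that $\alpha\phi_j$ covers $(s_0,\langle\rangle,R)$ for both $j$. Their external choice also covers it, which is a contradiction.

*The case $r\phi$.* Let $A$ be the algebra of terms modulo provable equality. Adjoin a new element $\bot$ with
$$\bot+y=y,\qquad\bot y=y\bot=\bot,\qquad\bot^*=1 .$$
The result $A_\bot$ is a Kleene algebra with zero $\bot$. Each instance of an axiom either lies in $A$ or follows directly from these equations.

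Replace each $x^\circ$ in $r$ by the equal term $\sum_{\alpha'}x^\circ\alpha'$, where $\alpha'$ ranges over atoms. Regard the result as a regular expression whose letters are the terms $x^\circ\alpha'$ and the tests occurring in $r$. The tests $0$ and $1$ count as letters here.

We define a finite deterministic automaton over these letters. Its states are the pairs $(\alpha,q)$, with $q\in\mathcal Q$ taken up to provable equality, and an absorbing dead state. From $(\alpha,q)$:

- a test $b$ leads to $(\alpha,q)$ if $\alpha\le b$, and to $(\alpha,\top)$ otherwise;
- the letter $x^\circ\alpha'$ leads to $(\alpha',q')$ if Lemma 4.1 provides $q'$, and to the dead state otherwise.

Give the dead state the value $\bot$, and put $v(\alpha,q)=q+\bar\alpha\top$. In every model of $\mathsf{RKA}$, the inequality $\chi\le v(\alpha,q)$ is equivalent to $\alpha\chi\le q$. Every transition from $i$ to $j$ on a letter $\ell$ has two properties:

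- **(a)** $\ell\,v(j)\le v(i)$ in $A_\bot$;
- **(b)** if $i$ is not dead and $\models\ell\chi\le v(i)$, then $j$ is not dead and $\models\chi\le v(j)$.

For a test $b$, these hold because either $\alpha\le b\le1$ or $b\le\bar\alpha$. For $x^\circ\alpha'$, they follow from Lemma 4.1, using $\alpha'v(\alpha',q')\le q'$ for (a) and the term $\alpha'\chi$ for (b).

Let $i_0$ be the given pair $(\alpha,q)$, and let $J$ be the set of states $j$ with $\phi\le v(j)$ in $A_\bot$. For each word $w$ of $r$ we have $\models w\phi\le v(i_0)$. By (b) and the induction hypothesis, $w$ leads from $i_0$ into $J$.

Let $M$ be the transition matrix. Property (a) says $Mv\le v$, so $M^*v\le v$ by (K2). By (K1) and (K2),
$$r\phi\le\sum_{j\in J}(M^*)_{i_0j}\,\phi\le\sum_{j\in J}(M^*)_{i_0j}\,v(j)\le v(i_0).$$
Both ends lie in $A$, so $\vdash\alpha r\phi\le q$. ∎

**Theorem 4.3 (Completeness).** *The following are equivalent for a law $e\le f$:*

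1. *it is derivable in $\mathsf{RKA}$;*
2. *it holds over every state space;*
3. *it holds over some infinite state space;*
4. *it holds over every finite state space.*

*Proof.* Soundness and locality give $1\Rightarrow2\Rightarrow3\Rightarrow4$. Assume 4, and let $\phi$ and $\psi$ be normal forms of $e$ and $f$. Since $\psi\in\mathcal Q$, Lemma 4.2 gives $\vdash\alpha\phi\le\psi$ for every atom $\alpha$. Summing over the atoms gives 1. ∎

No productivity assumption is involved. The variables may terminate silently, diverge or be miraculous, and choices and stars may be nested freely.

## 5 Transferring Laws between State Spaces

In this section we examine how a law in $\mathcal L_n$ can fail over a larger state space. We consider valuations in which at most $n$ states are silently reachable from any given state. A failure is then possible only if the right side of the law relies on inserting silent steps into an execution of the left side.

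All terms in this section are *test-free*, meaning that their only tests are $0$ and $1$.

For a word $w=y_1\cdots y_m$ of variables, put $\hat w=y_1^\circ\cdots y_m^\circ$, with $\hat\varepsilon=1$ for the empty word. For a variable $y$ and a term $\chi$, define
$$\theta(y\triangleright\chi)=\theta(y^\circ0)\cup\{(s,t,R)\mid t\ne\langle\rangle,\ (s,t,s')\in\theta(y),\ (s',\langle\rangle,R)\in\theta(\chi)\}.$$
A *monomial* is an expression $\hat w$, $\hat w\top$ or $\hat w(y\triangleright\chi)$. Its *word* is $w$, $w$ or $wy$, respectively. Under every valuation, a monomial contains $\hat v0$ for each prefix $v$ of its word.

**Lemma 5.1 (Monomials).** *For each test-free normal term $\phi$ there is a set $\mathcal M(\phi)$ of monomials, in the variables of $\phi$, such that for every valuation over every state space,*
$$\theta(\phi)\setminus\delta=\bigcup_{\mu\in\mathcal M(\phi)}\theta(\mu).$$

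*Proof.* For $0,\delta,1,\top,y0$ take $\emptyset,\emptyset,\{1\},\{\top\},\{y\triangleright0\}$, respectively. For both choices take unions.

Composition distributes over non-empty unions. So $\theta(r\phi)$ is the union of the sets $\theta(\ell_1\cdots\ell_m\phi)$, where $\ell_1\cdots\ell_m$ ranges over the words of $r$ in the letters $0$, $1$ and $y^\circ$. It remains to prefix one letter to a term $\chi$ for which $\mathcal M(\chi)$ is known. The letters $0$ and $1$ are trivial, and
$$\theta(y^\circ\chi)\setminus\delta=\theta(y\triangleright\chi)\cup\bigcup_{\mu\in\mathcal M(\chi)}\theta(y^\circ\mu).\qquad∎$$

A word $u$ *labels a path* from $s$ if $\theta(\hat u)$ has a termination from $s$. The path is *silent* if that termination is. The word is *idle* if $1\subseteq\theta(\hat u)$.

**Theorem 5.2 (Transfer).** *Let $e\le f$ be a law in $\mathcal L_n$ between test-free normal terms. Let $\theta$ be a valuation, over any state space, for which every state lies in a closed set of at most $n$ states. Suppose that $\theta(f)$ does not cover some $\beta\in\theta(e)$.*

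*Then $\beta=(s_0,t_1\cdots t_m,R)$, where $m\ge1$, $t_m\ne\langle\rangle$, and $(s_{j-1},t_j,s_j)\in\theta(y_j)$ for variables $y_1,\dots,y_m$ of $e$. These can be chosen so that:*

1. *every closed set containing $s_m$ has at least $n$ states;*
2. *some monomial of $f$ has a word $u_0y_1u_1\cdots y_lu_l$ with $l\le m$, where each $u_j$ labels a silent path from $s_m$ and some $u_j$ with $j<m$ is not idle. If $l<m$, this monomial ends in $\top$.*

*Proof.* We first exclude the other forms of $\beta$, and then simulate the remaining form in $n$ states. Throughout, $\kappa_1,\dots,\kappa_m$ are distinct traces of equal positive length. They exist because $|E|\ge2$.

*Step 1.* Suppose $\beta$ is a silent failure. Take a closed set of at most $n$ states containing its initial state. Let $\eta$ be the valuation over this set that retains only the silent terminations and silent failures of $\theta$. By locality $\beta\in\eta(e)$. So $\beta$ is covered by $\eta(f)\subseteq\theta(f)$, a contradiction.

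Hence $\beta\in\theta(\mu)$ for some $\mu\in\mathcal M(e)$. Let $w=y_1\cdots y_m$ be the word of $\mu$.

*Step 2.* If $\mu$ is $\hat w$ or $\hat w\top$, let $\nu=\mu$. Otherwise let $\nu=\hat w0$, and note that $m\ge1$. We show that $\theta(f)$ covers all of $\theta(\nu)$.

Define $\eta$ over a single state $s_*$ by giving $y_j$ the termination $(s_*,\kappa_j,s_*)$ for each $j$. When $\nu=\hat w0$, replace the last of these by the failure $(s_*,\kappa_m,\emptyset)$. The variables have no other behaviours.

The set $\eta(\nu)\subseteq\eta(e)$ contains $(s_*,\kappa_1\cdots\kappa_m,o)$, where $o$ is $s_*$, $\uparrow$ or $\emptyset$ in the three cases. This is not a silent failure, so some monomial $\mu'$ of $f$ covers it under $\eta$. The variables have no silent behaviours or divergences, and each $\kappa_j$ identifies its variable. One of the following therefore holds:

- $\mu'=\hat v\top$ for a prefix $v$ of $w$;
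- $\mu'=\nu=\hat w$;
- $\nu=\hat w0$, and the word of $\mu'$ begins with $w$.

In each case $\theta(\mu')$ covers $\theta(\nu)$.

*Step 3.* Consequently $\beta\notin\theta(\nu)$. So $\mu$ ends in $y_m\triangleright\chi$, and $\beta$ has the stated form with $(s_m,\langle\rangle,R)\in\theta(\chi)$.

Let $S$ be the least closed set containing $s_m$. If $|S|<n$, let $s_*$ be a fresh state. Otherwise let $s_*=s_m$. Define $\eta$ over $S\cup\{s_*\}$ by retaining the silent terminations and silent failures of $\theta$ from $S$, and adding
$$(s_*,\kappa_j,s_*)\ \text{ to } y_j\ \ (j<m),\qquad\quad(s_*,\kappa_m,s_m)\ \text{ to } y_m .$$
By locality, $\eta$ and $\theta$ give every term the same silent failures from $s_m$. Hence $(s_*,\kappa_1\cdots\kappa_m,R)\in\eta(\mu)\subseteq\eta(e)$. As $\eta$ uses at most $n$ states, some monomial $\mu'$ of $f$ covers this behaviour under $\eta$.

Each $\eta(y^\circ)$ consists of terminations only, which leaves two possibilities.

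- The monomial $\mu'$ ends in $\top$. Its word labels a path from $s_*$ whose trace is a prefix of $\kappa_1\cdots\kappa_m$.
- The monomial $\mu'$ ends in $y_m\triangleright\chi'$. Its word labels a path from $s_*$ with trace $\kappa_1\cdots\kappa_m$ whose last step carries $\kappa_m$, and $(s_m,\langle\rangle,R)\in\theta(\chi')$.

In either case the word has the form $u_0y_1u_1\cdots y_lu_l$. Here $u_j$ labels a silent $\eta$-path from $s_*$ if $j<m$, and from $s_m$ if $j=m$. In the second case, $l=m$ and $u_m=\varepsilon$.

Suppose every $u_j$ with $j<m$ were idle for $\theta$. Following the original steps $(s_{j-1},t_j,s_j)$ would then put $(s_0,t_1\cdots t_l,\uparrow)$ or $\beta$ into $\theta(\mu')$, so that $\beta$ would be covered.

Thus some $u_j$ with $j<m$ is not idle, and in particular is non-empty. A fresh state has no silent steps, so $s_*=s_m$ and $|S|=n$. Both conclusions follow. ∎

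One consequence is a new role for productivity: it permits the reuse of stateless laws.

**Corollary 5.3.** *Every test-free law in $\mathcal L_1$ holds over every state space when its variables denote productive contracts.*

*Proof.* Normalise the law. Without silent terminations, all singletons are closed, and only the empty word labels a silent path. So conclusion 2 of Theorem 5.2 is impossible. ∎

## 6 Finite State Spaces

In this section we construct laws of $n$ states that cannot be derived using few variables. Fix $n\ge1$. With distinct variables $x,z,g_1,\dots,g_n,p_1,\dots,p_n$, define
$$F=\mathop{\Box}_{i=1}^n g_i\,(p_i\mathbin\Box xp_i),\qquad\quad G=(F\mathbin\Box z)+\sum_i g_ixz+\sum_{i\ne j}g_ip_j .$$

**Lemma 6.1 (Counting States).** *Every valuation $\theta$ over $n$ states satisfies $\theta(F)\subseteq\theta(G)$ or $1\subseteq\theta(x)$.*

*Proof.* Take a behaviour of $F$ outside $G$. It is outside $F\mathbin\Box z$, so it is a silent failure $(s,\langle\rangle,R)$. It therefore belongs to every branch of $F$.

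It is not a failure of $g_i$, since it is outside $g_ixz$. Hence $g_i$ terminates silently from $s$ in a state $s_i$ such that $(s_i,\langle\rangle,R)$ belongs to both $p_i$ and $xp_i$. By the last two sums in $G$, this failure belongs neither to $x$ nor to any $p_j$ with $j\ne i$.

The states $s_1,\dots,s_n$ are thus distinct, and they exhaust the state space. Moreover, $s_i$ is the only state at which $p_i$ silently refuses $R$. Membership in $xp_i$ now forces $(s_i,\langle\rangle,s_i)\in\theta(x)$ for every $i$. ∎

With further variables $a_1,\dots,a_N$, put
$$w_0=a_1a_2\cdots a_N,\qquad\quad w_1=xa_1\,xa_2\cdots xa_N .$$
Either alternative of Lemma 6.1 implies the law
$$w_0F\ \le\ w_0G+w_1F,\tag{$\lambda_{n,N}$}$$
so this law belongs to $\mathcal L_n$. An observation made at the end of an execution justifies $N$ insertions earlier in it. The next theorem shows that these insertions cannot be made a few at a time.

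**Theorem 6.2 (No Bounded Basis).** *Let $n,k\ge1$ and $N=k+2$. There is a subalgebra $\mathcal A$ of a finite-state contract algebra that violates $\lambda_{n,N}$ and satisfies:*

1. *every law in $\mathcal L_n$ with at most $k$ program variables;*
2. *every law in $\mathcal L_{n+1}$;*
3. *every universal sentence, and so every conditional equation, that is true in all the algebras $\mathcal C(\Sigma)$.*

*Proof.* We construct an algebra in which any departure from the words $w_0$ and $w_1$ diverges.

*The algebra.* Let $S=\{\sigma_1,\dots,\sigma_n\}$, and let $T$ be the set of proper prefixes of $w_0$ and of $w_1$. We define a valuation $\rho$ of the variables of $\lambda_{n,N}$ over $S\cup T$.

The only behaviours from $S$ are the following, for all $i,j$:
$$(\sigma_i,\langle\rangle,\sigma_i)\in\rho(x),\qquad(\sigma_i,\langle\rangle,\sigma_j)\in\rho(g_j),\qquad(\sigma_j,\langle\rangle,\emptyset)\in\rho(p_j).$$
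From a state $v\in T$, a variable $y$ has at most one behaviour:

| Condition | Behaviour of $y$ from $v$ |
|---|---|
| $vy\in T$ | $(v,\bullet,vy)$ |
| $vy=w_0$ | $(v,\bullet^{N+1},\sigma_1)$ |
| $vy=w_1$ | none |
| otherwise | $(v,\langle\rangle,\uparrow)$ |

We say that a word *deviates* if it has a prefix $vy$, with $v\in T$, that falls under the last row. Let $\mathcal A$ be the subalgebra of $\mathcal C(S\cup T)$ generated by the contracts $\rho(y)$, with $0$ and $1$ as its only tests. Universal sentences pass to subalgebras, so part 3 holds.

*The violation.* From the state $\varepsilon$, the only behaviour of $w_0$ is $(\varepsilon,\bullet^{2N},\sigma_1)$, and $w_1$ has none. From $\sigma_1$, the term $F$ has the failure $(\sigma_1,\langle\rangle,\emptyset)$, and $G$ has no behaviour. So $(\varepsilon,\bullet^{2N},\emptyset)$ refutes $\lambda_{n,N}$.

*Valuations in $\mathcal A$.* Suppose that a law $e\le f$ as in part 1 or part 2 fails in $\mathcal A$. After substituting $0$ or $1$ for its test variables, we may take $e$ and $f$ to be test-free and normal. By Lemma 3.3, the refuting valuation can be presented as $\theta(y)=\rho(\tau_y)$ for test-free normal terms $\tau_y$. Let $\beta\in\theta(e)$ be uncovered.

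Let $K_y$ be the set of words $v$ with $\hat v\in\mathcal M(\tau_y)$. By Lemma 5.1,
$$\rho(\hat v)\subseteq\theta(y^\circ)\ \text{ for all }v\in K_y,\ \text{ and every termination of }\theta(y)\text{ lies in one of these sets.}\tag{2}$$
Hence all terminations of $\theta(y)$ from $S$ are silent and remain in $S$. A silent termination from $T$ can only arise from the empty word. It then leaves the state unchanged, and $y$ is idle.

So $S$ and all singletons in $T$ are closed for $\theta$. If the law is in $\mathcal L_{n+1}$, this contradicts conclusion 1 of Theorem 5.2, applied with $n+1$. This proves part 2.

*Laws with few variables.* Now let the law be as in part 1, and take the data provided by Theorem 5.2. A word that labels a silent path from $T$ is idle, so $s_m\in S$. Since $t_m\ne\langle\rangle$, the states $s_0,\dots,s_{m-1}$ lie in $T$.

Using (2), choose a word $v_j\in K_{y_j}$ that produces the $j$-th step. Then $s_0v_1\cdots v_{m-1}$ is a proper prefix of $w_0$, and $s_0v_1\cdots v_m$ begins with $w_0$. The trace of $\beta$ is $\bullet^{2N-|s_0|}$.

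Similarly, for each $j\le l$, choose a word $u_j'$ that labels a $\rho$-path from $s_m$ and satisfies $\rho(\hat u_j')\subseteq\theta(\hat u_j)$. These words contain no letter $a_i$, because the $a_i$ have no behaviour from $S$. Some $u_j'$ with $j<m$ is non-empty, because some such $u_j$ is not idle. Put
$$W=u_0'v_1u_1'\cdots v_lu_l' .$$
The monomial of $f$ supplied by Theorem 5.2 gives
$$\rho(\hat W0)\subseteq\theta(f),\qquad\text{and}\qquad\rho(\hat W\top)\subseteq\theta(f)\ \text{ if } l<m.\tag{3}$$
These inclusions remain true if any $v_j$ is replaced by another member of $K_{y_j}$.

We claim that $s_0W$ begins with $w_1$. All words in $T$ have length less than $2N$. So any divergence reached from $s_0$ along a path within $T$ covers $\beta$. This excludes two possibilities:

- If $s_0W$ deviates, then $\rho(\hat W0)$ contains such a divergence.
- If $s_0W\in T$, then $W$ contains no $a_N$. Since $v_m$ does contain $a_N$, we have $l<m$, and $\rho(\hat W\top)$ contains such a divergence.

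Nor can $s_0W$ begin with $w_0$, since a non-empty $u_j'$ precedes every occurrence of $a_N$. This proves the claim.

It follows that $l=m$. Also $s_0=\varepsilon$, since $s_0$ is a prefix of both $w_0$ and $w_1$. The word $v_1\cdots v_m$ begins with $a_1\cdots a_N$, and no two of these $N$ occurrences are adjacent in $W$. Each of $a_1,\dots,a_{N-1}$ is therefore, by itself, one of the words $v_j$.

There are $N-1=k+1$ such words and at most $k$ variables. So there are $j,j'$ and $i\ne i'$ with
$$y_j=y_{j'},\qquad v_j=a_i,\qquad v_{j'}=a_{i'} .$$
Then $a_{i'}\in K_{y_j}$, and we may replace $v_j$ by $a_{i'}$ in (3). The resulting word begins with $xa_1\cdots xa_{i-1}xa_{i'}$, so it deviates. Hence $\theta(f)$ covers $\beta$. This contradiction proves part 1. ∎

Combining the two halves gives the main result.

**Theorem 6.3 (Dichotomy).** *Assume at least two events. Then $\mathcal L(\Sigma)$ is axiomatised by finitely many equations over weak Kleene algebra with tests if, and only if, $\Sigma$ is infinite. Moreover, $\mathcal L_{n+1}\subsetneq\mathcal L_n$ for every $n\ge1$, and $\bigcap_n\mathcal L_n$ is the set of laws of every infinite state space.*

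*Proof.* Theorem 4.3 gives the statements about infinite state spaces. A finite subset of $\mathcal L_n$ uses at most $k$ variables, for some $k$. The algebra of Theorem 6.2 satisfies this subset, all of $\mathcal L_{n+1}$, and the axioms of weak Kleene algebra with tests. Yet it violates a law in $\mathcal L_n$. ∎

The law $\lambda_{n,N}$ contains no star, test or constant. So the negative result holds for every sublanguage that contains both choices and sequential composition. With a third event available, it also survives restricting the variables to executable code.

**Theorem 6.4 (Finite Programs).** *Let $\Sigma$ be finite and $|E|\ge3$. A law belongs to $\mathcal L(\Sigma)$ if it holds whenever its program variables denote finite programs built from Stop, Chaos, assignment, event prefix, conditionals and internal choice.*

*Proof.* Suppose $\theta(f)$ does not cover $\beta\in\theta(e)$. The operators are monotone and preserve directed unions, so we may assume that all sets $\theta(y)$ are finite. Recode the events in use by distinct traces of equal positive length over two events. If $\beta$ is a failure, permute the refusal sets so that its refusal is $E$. Both changes preserve the counterexample.

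Let $c$ be a third event. Call a behaviour *relevant* if its trace avoids $c$ and it is not a failure with a refusal other than $E$. The relevant behaviours of a term depend only on those of its variables, and only relevant behaviours can cover $\beta$.

Replace each $\theta(y)$ by a program that inspects the state $s$ and then makes an internal choice. One branch is $c\to\mathrm{Stop}$. There is a further branch for each relevant $(s,t,o)\in\theta(y)$. It performs the events of $t$, and then assigns the state $o$, stops or diverges, according to the kind of $o$.

A waiting event prefix never refuses $E$. So this program has the same relevant behaviours as $\theta(y)$, and the law still fails. ∎

## 7 Conclusion

We have determined, assuming at least two events, when the laws of reactive contracts are finitely based over weak Kleene algebra with tests. For the operators considered, a verification tool that is generic in its state type needs only the axioms of $\mathsf{RKA}$ to derive every valid unconditional law. Every finite state type has additional laws, and no finite list of equations supplies them all.

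The model, its Kleene structure and the definition of external choice come from Foster et al. [8, 9]. The closest completeness results concern stateless processes. De Nicola [4] axiomatises failures-divergences refinement for closed, recursion-free CSP terms. Van Glabbeek and Plotkin [10] add a zero for internal choice, characterise the resulting free algebras, and use these to model termination and sequencing. For open terms, Fokkink and Nain [7] and Chen, Fokkink and van Glabbeek [3] give finite bases for concrete and weak failures semantics, respectively, in languages with prefixing and choice. Our variables can be composed sequentially and can terminate silently. Theorem 6.2 shows that in this language even the stateless theory has no finite basis, while Theorem 4.3 shows that an infinite state space provides one.

Our completeness proof rests on Kozen's theorem [11] and on partial derivatives [2]. Complete Kleene-style systems without right annihilation have been studied by Mamouras [13] for abnormal termination. The additional work here is the treatment of external choice in Lemmas 4.1 and 4.2.

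Among negative results, Aceto, Fokkink and Ingólfsdóttir [1] show that failures semantics has no finite equational axiomatisation over basic process algebra with iteration. That obstruction comes from iteration, whereas ours is star-free and survives the induction rules. Dolinka [5] shows that the semiring of relations on a two-element set is inherently non-finitely based; see also [6]. In our setting the number of states becomes visible through external choice, and a single state already suffices. Refuting a long law in an algebra that satisfies all laws in few variables is a standard method of universal algebra.

Some questions remain. Theorem 6.2 does not exclude conditional rules that are sound only for a bounded number of states. Indeed, by Lemma 6.1, the rule
$$yF\le yG+v\quad\Rightarrow\quad ayF\le ayG+xav$$
is sound over $n$ states, and it derives every $\lambda_{n,N}$. We do not know whether finitely many rules of this kind derive all of $\mathcal L_n$. We have also not treated parallel composition or the weakest fixed points of unproductive loops, and our proofs have not been mechanised.
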